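# Monotone chance-constrained linear complementarity problems with log-concave noise: approximation by polynomially many convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone linear complementarity problems (LCPs) in which feasibility and complementarity up to a tolerance $\rho$ must hold jointly with probability $p$. Every component of the LCP's vector carries log-concave noise. A fixed number of independent scalar factors with arbitrary laws may rescale this noise and perturb both the vector and the matrix. We allow a relative error $\varepsilon$ in $\rho$ and a fixed additive error $\delta$ in $p$. Up to these errors, and at every level $p$, the feasible set in dimension $n$ is a union of $n^{O(1/\varepsilon^2)}$ explicit convex sets. This yields a randomized polynomial-time approximation scheme for the global optimum in the real-number model. For small $\delta$, the order of the exponent is optimal at every level $p\in(0,1)$. A Cournot oligopoly with identical firms already needs $n^{\Omega(1/\varepsilon^2)}$ convex sets, and under the gap exponential time hypothesis the same lower bound holds for the running time.

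## 1. Introduction

Market equilibria, contact problems, and optimal stopping problems are commonly written as linear complementarity problems (Cottle et al. 2009). If their data are uncertain and a decision is needed in advance, exact complementarity is usually out of reach. One then minimizes an expected residual (Chen and Fukushima 2005) or a worst-case gap (Xie and Shanbhag 2016; Krebs and Schmidt 2022).

Henrion and Schmidt (2026) propose a third model. They look for the least $\rho$ such that some decision is feasible and has a complementarity gap of at most $\rho$ with probability at least $p$. For a known positive definite matrix, they prove that a solution exists. For Gaussian data, they show that a variant with two separate chance constraints is convex. They leave open the convexity of the joint model, and they name uncertain matrices and non-Gaussian laws as the next problems. Behind these questions is a more basic one: can the joint model be solved globally?

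The general theory does not answer it. Prékopa's theorem gives convexity for log-concave random right-hand sides (Prékopa 1995), but in the gap the decision multiplies the noise. For such products, convexity is known for one inequality with a symmetric log-concave law and $p\ge 1/2$ (Lagoa et al. 2005), and for two-sided Gaussian constraints (Lubin et al. 2016). For elliptical and related laws, it is also known above a probability threshold (van Ackooij and Malick 2019; Laguel et al. 2022). Safe convex approximations (Nemirovski and Shapiro 2006) ensure feasibility but not near-optimality. For finitely supported laws, even random right-hand sides lead to NP-hard problems (Luedtke et al. 2010).

We show that complementarity itself limits the nonconvexity. The gap is a sum of nonnegative terms, and none of them can be much smaller than its own noise. This confines every feasible decision to a weighted $\ell_1$-ball of radius proportional to $\rho$. Our results are as follows.

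(i) We prove this bound and deduce that feasible problems have solutions, with no definiteness condition on the matrix; see Section 3.

(ii) For monotone problems with log-concave noise and a fixed number of further factors, the feasible set is a union of $n^{O(1/\varepsilon^2)}$ convex sets, up to a factor $1+\varepsilon$ in $\rho$ and a fixed error $\delta$ in $p$; see Section 4. Neither symmetry of the law nor a high probability level is needed.

(iii) With the same assumptions and tolerances, the problem can be solved globally by a randomized algorithm with polynomially many operations; see Section 5.

(iv) For small $\delta$, the order $1/\varepsilon^2$ of the exponent cannot be lowered under the gap exponential time hypothesis. With an unbounded number of factors, approximation is NP-hard; see Section 6.

(v) For small $\delta$, the exponent in (ii) is of optimal order unconditionally, already for a Cournot oligopoly; see Section 7.

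The approximation of an $\ell_1$-ball by sparse vectors is due to Maurey (Pisier 1981). Barman (2018) enumerates such vectors to handle the bilinear terms of bimatrix games, and we borrow this idea. Our reduction combines norm maximization over polytopes (Bodlaender et al. 1990) with the clause grouping used by Chalermsook et al. (2020).

## 2. Problem Statement

### 2.1. The Joint Model

Let $q^\xi\in\mathbb R^n$ and $M^\xi\in\mathbb R^{n\times n}$ be random. We set

$$\varphi(z,\rho):=\mathbb P\big(q^\xi+M^\xi z\ge0,\ z^\top(q^\xi+M^\xi z)\le\rho\big),\qquad Z(\rho,p):=\{z\ge0\mid\varphi(z,\rho)\ge p\}.$$

The joint model of Henrion and Schmidt (2026) is

$$\rho^*:=\min_{z,\rho}\ \rho\quad\text{s.t.}\quad z\in Z(\rho,p),\ \rho\ge0. \tag{1}$$

**Definition 1.** Let $\varepsilon,\delta\in(0,1)$. Given $\rho>0$ and $p\in(0,1]$, the *$(\varepsilon,\delta)$-problem* is to return a point of $Z((1+\varepsilon)\rho,p-\delta)$ or to report correctly that $Z(\rho,p)$ is empty.

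**Remark 2.** Suppose that (1) is feasible. Solve the $(\varepsilon,\delta)$-problem for $\rho=\rho_0(1+\varepsilon)^i$, $i=0,1,\dots$, starting from any $\rho_0>0$. The first point returned is feasible at level $p-\delta$ with a relaxation of at most $(1+\varepsilon)^2\max\{\rho^*,\rho_0\}$. It therefore suffices to study Definition 1.

### 2.2. The Distribution of the Data

A random vector is *log-concave* if it has a log-concave density on some affine subspace.

**Assumption 1.** *There are affine maps $q(\cdot)$ and $M(\cdot)$ on $\mathbb R^d$ such that*

$$q^\xi=q(\eta)+\eta_1\xi,\qquad M^\xi=M(\eta),$$

*and the following conditions hold.*

*(a) The vector $\xi$ is log-concave with mean zero and covariance matrix $\Sigma$, and $\sigma_i:=\sqrt{\Sigma_{ii}}>0$ for all $i$.*

*(b) The variables $\eta_1,\dots,\eta_d,\xi$ are independent, and $\eta_1>0$ almost surely.*

*(c) Almost surely, $M^\xi$ is positive semidefinite, though not necessarily symmetric.*

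The laws of the factors $\eta_l$ are otherwise arbitrary, and $\Sigma$ may be singular. We write $\|u\|_\Sigma:=\sqrt{u^\top\Sigma u}$.

**Example 3.** The choice $d=1$, $\eta_1\equiv1$ gives a known monotone matrix and any log-concave $q^\xi$ with nonconstant components. A random $\eta_1$ gives all elliptical laws with a nonincreasing density generator, because these are scale mixtures of the uniform law on an ellipsoid. Student and Cauchy laws are among them. Each further factor may affect all entries of the matrix.

We use two standard facts.

**(L1)** Log-concavity is preserved by affine maps and by products of independent laws. If $\xi$ is log-concave, $A,B$ are convex, and $\theta\in(0,1)$, then
$$\mathbb P(\xi\in\theta A+(1-\theta)B)\ge\mathbb P(\xi\in A)^\theta\,\mathbb P(\xi\in B)^{1-\theta};$$
see Prékopa (1995).

**(L2)** A log-concave real random variable $X$ with mean zero and variance one has a density bounded by $1$, and $\mathbb P(|X|>t)\le e^{1-t}$ for $t>1$; see Lemmas 5.5 and 5.7 by Lovász and Vempala (2007).

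## 3. An A Priori Bound and Existence of Solutions

Let $\pi(z,\rho;\eta)$ be the probability of the event defining $\varphi(z,\rho)$ when the factors are fixed at a value $\eta$ with $\eta_1>0$. Thus $\varphi(z,\rho)=\mathbb E\,\pi(z,\rho;\eta)$.

**Lemma 4.** *Suppose that Assumption 1(a) holds. For all $z\ge0$, $\rho\ge0$, and $\eta$ with $\eta_1>0$,*

$$\pi(z,\rho;\eta)\;\eta_1\,\sigma^\top z\le2\rho .$$

*Proof.* Put $Y:=q(\eta)+\eta_1\xi+M(\eta)z$ and $A:=\{Y\ge0,\ z^\top Y\le\rho\}$. We may assume $\pi:=\mathbb P(A)>0$. By (L2), the density of $Y_i$ is at most $1/(\eta_1\sigma_i)$. Since $Y_i\ge0$ on $A$,

$$\mathbb E[Y_i1_A]=\int_0^\infty\mathbb P(A\cap\{Y_i>t\})\,dt\ge\int_0^\infty\Big(\pi-\frac{t}{\eta_1\sigma_i}\Big)_+dt=\frac{\eta_1\sigma_i\pi^2}{2}.$$

Multiply by $z_i$, sum over $i$, and use $\mathbb E[z^\top Y\,1_A]\le\rho\pi$. □

**Corollary 5.** *Suppose that Assumption 1(a) and (b) hold and that $p>0$. If Problem (1) is feasible, then it has a solution.*

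*Proof.* Let $\bar\rho$ be a feasible value. For $\rho\le\bar\rho$ and nonzero $z\ge0$, Lemma 4 gives
$$\varphi(z,\rho)\le\mathbb E\min\{1,2\bar\rho/(\eta_1\sigma^\top z)\}.$$
The right-hand side tends to zero as $\sigma^\top z\to\infty$. Hence the feasible points with $\rho\le\bar\rho$ form a bounded set. This set is closed because $\varphi$ is upper semicontinuous for every law (Henrion and Schmidt 2026, Proposition 7). □

## 4. Convexity up to Polynomially Many Pieces

Throughout this section and the next, Assumption 1 holds and $\rho>0$ and $\varepsilon,\delta\in(0,1)$ are given. We put

$$\alpha:=\frac\delta7,\qquad N:=\Big\lceil\frac d\alpha\Big\rceil,\qquad J:=N^d,\qquad T:=1+\log\frac1\alpha,\qquad k:=\Big\lceil\Big(\frac{16T}{\alpha\varepsilon}\Big)^2\Big\rceil. \tag{2}$$

We first replace the factors by finitely many scenarios, whose number does not depend on $n$. For each factor, take its quantiles at the levels $(i-\frac12)/N$, $i=1,\dots,N$. Let $\eta^1,\dots,\eta^J$ be all combinations of these quantiles, listed with multiplicity. They lie in the support of $\eta$, so every $M(\eta^j)$ is positive semidefinite. We write

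$$s_j:=\eta_1^j>0,\quad w^j(z):=q(\eta^j)+M(\eta^j)z,\quad g_j(z):=z^\top w^j(z),\quad \varphi_j(z,\rho):=\pi(z,\rho;\eta^j).$$

Each $g_j$ is convex.

**Lemma 6.** *For all $z\ge0$ and $\rho'\ge0$, we have $\big|\varphi(z,\rho')-\frac1J\sum_j\varphi_j(z,\rho')\big|\le\alpha$.*

*Proof.* The set $\Delta:=\{y\ge0\mid z^\top y\le\rho'\}$ is convex, and $\pi(z,\rho';\eta)=\mathbb P(\xi\in K(\eta))$ with
$$K(\eta):=(\Delta-q(\eta)-M(\eta)z)/\eta_1 .$$
If $\eta=\lambda\eta'+(1-\lambda)\eta''$, then $K(\eta)=\theta K(\eta')+(1-\theta)K(\eta'')$ for $\theta:=\lambda\eta_1'/\eta_1$. By (L1), $\pi(z,\rho';\cdot)$ is quasi-concave on $\{\eta_1>0\}$.

Fix all factors but one, and write the remaining one as its quantile function evaluated at a uniform $u\in(0,1)$. For each $t$, the values of $u$ with $\pi>t$ form an interval. Its length differs by at most $1/N$ from the fraction of the points $(i-\frac12)/N$ that it contains. Integrating over $t\in[0,1]$ shows that discretizing this factor changes $\mathbb E\,\pi$ by at most $1/N$. By independence, we can treat the factors one after another. The total error is at most $d/N\le\alpha$. □

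For $R>0$, let $\mathcal A(R)$ be the set of averages of $k$ vectors, repetitions allowed, from $\{0,Re_1/\sigma_1,\dots,Re_n/\sigma_n\}$. It has at most $(n+1)^k$ elements.

**Lemma 7 (Maurey).** *If $z\ge0$ and $\sigma^\top z\le R$, then $\|z-a\|_\Sigma\le R/\sqrt k$ for some $a\in\mathcal A(R)$.*

*Proof.* Let $X$ equal $Re_i/\sigma_i$ with probability $\sigma_iz_i/R$, and $0$ with the remaining probability. Then $\mathbb EX=z$ and $\|X\|_\Sigma\le R$. The average $a$ of $k$ independent copies satisfies $\mathbb E\|z-a\|_\Sigma^2\le R^2/k$. □

In scenario $j$, the gap equals $g_j(z)+s_jz^\top\xi$. We freeze $z$ in the second term and define

$$\psi_j(z,a):=\mathbb P\big(s_j\xi+w^j(z)\ge0,\ \ g_j(z)+s_ja^\top\xi\le(1+\tfrac\varepsilon2)\rho\big).$$

These inequalities describe a convex set of pairs $(z,\xi)$. By (L1), $\psi_j(\cdot,a)$ is log-concave.

A *profile* is a nonzero vector $v\in(\alpha\mathbb Z\cap[0,1])^J$. It serves as a guess of the success probabilities in the scenarios. Let $\bar v$ be the mean of its entries, and put

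$$R_v:=\frac{2\rho}{\alpha\max\{s_j\mid v_j>0\}}.$$

For $a\in\mathcal A(R_v)$, we define the convex set

$$C(v,a):=\Big\{z\ge0\ \Big|\ \sigma^\top z\le2R_v,\ \ \|z-a\|_\Sigma\le\frac{2R_v}{\sqrt k},\ \ \psi_j(z,a)\ge v_j-2\alpha\ \ \forall j\Big\}.$$

Finally, let $\Lambda\ge2$ bound the absolute values of the entries of all $q(\eta^j)$ and $M(\eta^j)$, the numbers $s_j,\sigma_i,\rho$, and the reciprocals of these numbers.

**Proposition 8.** *There is $r=(\varepsilon\delta/(n\Lambda))^{O(1)}$ such that the following holds.*

*(i) If $z\ge0$ and $\varphi(z,\rho)>2\alpha$, then $z+[0,r]^n\subseteq C(v,a)$ for some profile $v$ with $\bar v\ge\varphi(z,\rho)-2\alpha$ and some $a\in\mathcal A(R_v)$.*

*(ii) If $z\ge0$, $\|z-a\|_\Sigma\le2R_v/\sqrt k$, and $\psi_j(z,a)\ge v_j-3\alpha$ for all $j$, then $\varphi(z,(1+\varepsilon)\rho)\ge\bar v-5\alpha$.*

*Proof.* Suppose that $\|z-a\|_\Sigma\le2R_v/\sqrt k$ and $v_j>0$. By (2), the standard deviation of $s_j(z-a)^\top\xi$ is at most $4\rho/(\alpha\sqrt k)\le\varepsilon\rho/(4T)$. Hence (L2) gives

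$$\mathbb P\big(|s_j(z-a)^\top\xi|>\varepsilon\rho/4\big)\le e^{1-T}=\alpha. \tag{3}$$

Under the hypotheses of (ii), it follows that $\varphi_j(z,(1+\varepsilon)\rho)\ge\psi_j(z,a)-\alpha\ge v_j-4\alpha$ whenever $v_j>0$. For $v_j=0$, the resulting bound is trivial. Averaging and Lemma 6 prove (ii).

For (i), let $v_j$ be $\varphi_j(z,\rho)$ rounded down to a multiple of $\alpha$. By Lemma 6, $\bar v\ge\varphi(z,\rho)-2\alpha>0$, so $v$ is a profile. Apply Lemma 4 to a scenario with the largest $s_j$ among those with $v_j>0$. This gives $\sigma^\top z\le R_v$. Choose $a$ by Lemma 7.

Take $r$ so small that $r\sum_i\sigma_i\le R_v/\sqrt k$ and that all $y\in z+[0,r]^n$ satisfy

$$|w_i^j(y)-w_i^j(z)|\le\alpha s_j\sigma_i/n,\qquad|g_j(y)-g_j(z)|\le\varepsilon\rho/4\qquad\forall i,j .$$

Since $\sigma^\top z\le R_v$, a value of the stated size suffices. The first condition gives $\sigma^\top y\le2R_v$. It also gives $\|y-a\|_\Sigma\le2R_v/\sqrt k$, because $\|y-z\|_\Sigma\le\sigma^\top(y-z)$.

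Let $v_j>0$. The event defining $\varphi_j(z,\rho)$ implies the event defining $\psi_j(y,a)$, with two exceptions. One is the event in (3). The other is that $0\le s_j\xi_i+w_i^j(z)<\alpha s_j\sigma_i/n$ for some $i$, which has probability at most $\alpha$ by (L2). Thus $\psi_j(y,a)\ge v_j-2\alpha$. This also holds for $v_j=0$, so $y\in C(v,a)$. □

**Theorem 9.** *Suppose that Assumption 1 holds, and let $\rho>0$, $p\in(0,1]$, and $\varepsilon,\delta\in(0,1)$. There is a family $\mathcal C$ of at most $c(d,\delta)(n+1)^k$ convex sets such that*

$$Z(\rho,p)\ \subseteq\ \bigcup_{C\in\mathcal C}C\ \subseteq\ Z((1+\varepsilon)\rho,\,p-\delta).$$

*Here, $k=O(\varepsilon^{-2}\delta^{-2}\log^2(2/\delta))$, and $c(d,\delta)$ depends only on $d$ and $\delta$.*

*Proof.* If $p\le\delta$, take the nonnegative orthant. Otherwise, take all $C(v,a)$ with $\bar v\ge p-2\alpha$. There are at most $(1+1/\alpha)^J$ profiles. The two inclusions follow from the two parts of Proposition 8, since $7\alpha=\delta$. □

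**Remark 10.** For a known matrix and a log-concave vector, there is only one scenario. We can then use $v=p$ and $R_v=2\rho/p$ in the same proof. This lowers $k$ to $O(\varepsilon^{-2}p^{-2}\log^2(2/\delta))$.

## 5. Global Solution

To find points in the sets $C(v,a)$, we need cutting planes that can be computed from samples.

**Lemma 11.** *Let $\zeta\in\mathbb R^m$ be log-concave with components of mean zero and variance one, and let $F(b):=\mathbb P(\zeta\le b)$. Let $b\in\mathbb R^m$, $0<\alpha<u\le1$, and $\omega\in(0,1)$ be given. With probability at least $1-\omega$, one can either assert correctly that $F(b)\ge u-\alpha$ or find $c\ge0$ such that*

$$c^\top b'>c^\top b\quad\text{whenever}\quad F(b')\ge u.$$

*The number of samples and operations is polynomial in $m$, $1/\alpha$, and $\log(1/\omega)$.*

*Proof.* Put $\beta:=\alpha/8$, $\tau:=\beta/m$, and $B:=\sqrt{m/\beta}$. Chebyshev's inequality gives $\mathbb P(|\zeta_i|\ge B)\le\beta/m$. In particular, $F(b')\ge u$ forces $b_i'>-B$ for all $i$. If some $b_i<-B$, we return $c=e_i$.

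Otherwise, let $I:=\{i\mid b_i<B\}$, and let $F_I$ be the distribution function of $\zeta_I$. For $y\in\mathbb R^I$, define

$$H(y):=\mathbb E\exp\Big(-\frac1\tau\sum_{i\in I}(\zeta_i-y_i)_+\Big).$$

This is the distribution function of $\zeta_I-\tau E$, where $E$ is an independent vector of independent standard exponential variables. It is log-concave by (L1). By dominated convergence, $H$ is differentiable, and $\partial_iH$ is obtained by inserting the factor $\tau^{-1}1_{\{\zeta_i>y_i\}}$ into the expectation. The density bound in (L2) gives

$$F_I\le H\le F_I+\beta,\qquad0\le\partial_iH\le1 .$$

Consider the points $y^l:=b_I+l\tau\mathbf 1$ for $l=0,\dots,\lceil2B/\tau\rceil$. From one point to the next, $H$ grows by at most $\beta$, and at the last point $H\ge1-\beta$. Estimate all values $H(y^l)$ within $\beta$. Let $l$ be the first index whose estimate is at least $u-5\beta$.

If $l=0$, then $F(b)\ge F_I(b_I)-\beta\ge H(b_I)-2\beta\ge u-\alpha$, and we assert this.

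If $l>0$, then $2\beta<H(y^l)<u-3\beta$. Let $F(b')\ge u$, and put $y':=\min\{b_I',B\mathbf 1\}$. Then $H(y')\ge u-\beta$ and $\|y'-y^l\|_\infty\le5B$. Concavity of $\log H$ yields

$$\nabla H(y^l)^\top(y'-y^l)\ge H(y^l)\big(\log H(y')-\log H(y^l)\big)\ge4\beta^2 .$$

Let $c_I\ge0$ be an empirical estimate of $\nabla H(y^l)$ with error at most $\beta^2/(5Bm)$ in each component, and set $c_i:=0$ for $i\notin I$. Since $b_I'\ge y'$ and $b_I\le y^l$,

$$c^\top(b'-b)\ge c_I^\top(y'-y^l)\ge3\beta^2>0.$$

All estimates are means of variables in $[0,1/\tau]$, so Hoeffding's inequality gives the sample bound. □

We count operations on real numbers, including square roots and exponentials. The input consists of $\Sigma$, the affine maps, the quantiles used in Section 4, and access to independent samples of $\xi$.

**Theorem 12.** *Under Assumption 1, a randomized algorithm solves the $(\varepsilon,\delta)$-problem with probability at least $2/3$, using at most*

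$$c'(d,\delta)\,(n+1)^k\,\operatorname{poly}(n,1/\varepsilon,\log\Lambda)$$

*samples and operations. Here, $k$ is as in Theorem 9, and $c'(d,\delta)$ depends only on $d$ and $\delta$.*

*Proof.* If $p\le\delta$, return $z=0$. Otherwise, for each set $C(v,a)$ with $\bar v\ge p-2\alpha$, run the central-cut ellipsoid method (Grötschel et al. 1988). Start from the ball of radius $2R_v\Lambda$ around the origin, which contains $C(v,a)$.

At a center $z$, first test the three deterministic convex constraints of $C(v,a)$, and cut if one is violated. Then, for each $j$ with $v_j>3\alpha$, apply Lemma 11 with $u=v_j-2\alpha$ and

$$\zeta=\Big(\Big(-\frac{\xi_i}{\sigma_i}\Big)_i,\ \frac{a^\top\xi}{\|a\|_\Sigma}\Big),\qquad b(z)=\Big(\Big(\frac{w_i^j(z)}{s_j\sigma_i}\Big)_i,\ \frac{(1+\varepsilon/2)\rho-g_j(z)}{s_j\|a\|_\Sigma}\Big).$$

Note that $F(b(z))=\psi_j(z,a)$. If $\|a\|_\Sigma=0$, omit the last component and test the convex constraint $g_j(z)\le(1+\varepsilon/2)\rho$ directly. In that case it holds on all of $C(v,a)$.

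Suppose that the lemma returns $c\ge0$. The function $c^\top b(\cdot)$ is concave, and it is strictly larger on $C(v,a)$ than at $z$. Its gradient at $z$ therefore gives a valid cut or, if it vanishes, proves that $C(v,a)$ is empty. If no test produces a cut, return $z$. By Proposition 8(ii), this point lies in $Z((1+\varepsilon)\rho,p-\delta)$.

Each cut multiplies the volume by at most $e^{-1/(2n+2)}$. We end a run once the volume is below $r^n$, which takes $O(n^2\log(n\Lambda/(\varepsilon\delta)))$ steps. If $Z(\rho,p)\neq\emptyset$, then one of the sets contains a cube of side $r$ by Proposition 8(i), and its run must return a point. If no run does, we report that $Z(\rho,p)$ is empty.

Finally, choose $\omega$ as one third of the reciprocal of the maximum number of calls to Lemma 11. □

## 6. Lower Bounds on the Running Time

The source of hardness is that a distribution function can be convex at any prescribed quantile. At such a quantile, a little more variance raises the probability of success.

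Let $S$ have the density $2s$ on $[0,1]$. Let $U_1,U_2,\dots$ be uniform on $[0,1]$, and let all these variables be independent. We write $W_x:=\sum_ix_i(U_i-\frac12)$ and use $|x|$ for the Euclidean norm.

**Lemma 13.** *Let $p,\gamma\in(0,1)$. There are an integer $\ell\ge1$, a rational $t\in(0,1)$, and $\delta_0\in(0,p/2)$ such that, for every integer $h\ge1$ and $\lambda:=\ell/\sqrt h$,*

*(a) $|x|^2=1/h$ implies $\mathbb P(\lambda S+W_x\le\lambda t)\ge p$;*

*(b) $|x|^2\le(1-\gamma)/h$ implies $\mathbb P(\lambda S+W_x\le\lambda(t+\delta_0))<p-\delta_0$.*

*Proof.* Put $\tau:=\frac12\min\{\sqrt p,1-\sqrt p\}$. Choose $\ell$ so large that $V:=1/(12\ell^2)$ satisfies $12V/\tau^4\le\gamma/4$. Put $\delta_0:=\gamma V/10$, and choose a rational $t>0$ with

$$p-(1-\gamma/4)V\le t^2\le p-(1-\gamma/2)V .$$

Then $t\in[\tau,1-\tau]$.

The distribution function $G$ of $S$ satisfies $G(s)\le s^2$ on $\mathbb R$, with equality on $[0,1]$. Moreover,
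$$G(t-u)\ge(t-u)^2-4u^4/\tau^4\qquad\forall u\in\mathbb R.$$
Indeed, $t-u\in[0,1]$ if $|u|\le\tau$, and otherwise $(t-u)^2\le(2|u|/\tau)^2\le4u^4/\tau^4$.

The variable $X:=W_x/\lambda$ satisfies $\mathbb EX=0$, $\mathbb EX^2=h|x|^2V$, and $\mathbb EX^4\le3(\mathbb EX^2)^2$. In case (a), the probability is therefore
$$\mathbb E\,G(t-X)\ge t^2+V-12V^2/\tau^4\ge p.$$
In case (b), it is
$$\mathbb E\,G(t+\delta_0-X)\le t^2+3\delta_0+(1-\gamma)V\le p-2\delta_0.\qquad\square$$

For $\gamma_0\in(0,1)$, *Gap-3SAT* asks to distinguish satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates more than $\gamma_0m$ clauses. It is NP-hard for some $\gamma_0$ (Arora et al. 1998). The randomized *gap exponential time hypothesis* (Gap-ETH) states that, for some $\gamma_0,c_0>0$, no randomized algorithm solves it in time $O(2^{c_0m})$; see Dinur (2016) and Manurangsi and Raghavendra (2017). Running times in this section refer to Turing machines.

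**Theorem 14.** *Fix $p\in(0,1)$. Consider instances with a known positive definite matrix and a log-concave vector $q^\xi$ that is an explicit affine image of $(S,U_1,\dots,U_n)$, where all numbers have $O(\log n)$ bits.*

*(i) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is $\delta_0>0$ such that no randomized algorithm solves the $(\varepsilon,\delta_0)$-problem in time polynomial in $n$ and $1/\varepsilon$.*

*(ii) Under Gap-ETH, there are $\delta_0,c>0$ such that, for every sufficiently small fixed $\varepsilon$, no randomized algorithm solves it in time $O(n^{c/\varepsilon^2})$.*

*Proof.* Apply Lemma 13 with $\gamma:=\gamma_0/12$. Let $h\le m$ be a perfect square that is large in terms of $p$ and $\gamma_0$. Let $\varepsilon\le\delta_0/(2\sqrt h)$, and put

$$\nu:=h^{-2},\qquad\rho:=\tfrac12+\lambda t+\tfrac1h\le1 .$$

*Construction.* Split the clauses into $h$ groups of size at most $2m/h$. A *label* of a group is an assignment to its variables that satisfies all its clauses. If some group has no label, the formula is unsatisfiable and we are done. Introduce a variable $x_i\ge0$ for each label and two kinds of equations:

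- The labels of each group have total weight $1/h$.
- If a Boolean variable occurs in two groups, the labels setting it to true have the same total weight in both.

Write each equation as two inequalities, and repeat each inequality $h^6$ times. Call the resulting system $Ax\ge b$, so that $\|b\|_\infty\le1$. The LCP has variables $z=(x,y)$ and data

$$M=\nu I+\begin{bmatrix}0&-A^\top\\A&0\end{bmatrix},\qquad q_i^\xi=U_i+\lambda S\ \text{ for labels } i,\qquad q_r^\xi=U_r/\nu-b_r\ \text{ for rows } r.$$

Each component has its own uniform variable. With $Y:=q^\xi+Mz$, we have

$$z^\top Y=\nu|z|^2+z^\top q^\xi. \tag{4}$$

*Satisfiable formulas.* Give weight $1/h$ to the labels of a satisfying assignment, and set $y=0$. Then $Y\ge0$ surely, $|x|^2=1/h$, and $z^\top Y=\nu/h+\frac12+W_x+\lambda S$. Lemma 13(a) gives $z\in Z(\rho,p)$.

*Formulas that are far from satisfiable.* Assume that some $z=(x,y)$ lies in $Z((1+\varepsilon)\rho,p-\delta_0)$. Lemma 4 gives $\sigma^\top z\le8/p$. Since $\sigma_r=1/(\sqrt{12}\,\nu)$, it follows that $\|y\|_1\le28\nu/p\le1/h$.

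If $(Ax-b)_r<-2\nu$, then $Y_r\ge0$ requires $U_r>\nu^2$. The same applies to all $h^6$ copies of this row. The success probability would then be at most $(1-h^{-4})^{h^6}<p/2$. Hence all equations hold up to an error of $2\nu$. In particular, $X:=\sum_ix_i$ satisfies $|X-1|\le2/h$.

Call a group *decided* if one of its labels has weight at least $2/(3h)$. These heavy labels agree on shared variables. Otherwise, some variable would be true with weight at least $2/(3h)$ in one group and at most $1/(3h)+2\nu$ in another, which is impossible for large $h$. Thus one assignment satisfies all clauses of the decided groups. Consequently, at least $\gamma_0h/2$ groups are undecided.

Every group contributes at most $(1/h+2\nu)^2$ to $|x|^2$, and an undecided group contributes at most two thirds of this amount. For $\hat x:=x/X$ and large $h$, we obtain

$$|\hat x|^2\le\Big(\frac{1+2/h}{1-2/h}\Big)^2\,\frac{1-\gamma_0/6}{h}\le\frac{1-\gamma}{h}.$$

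By (4), $z^\top Y\ge X(\frac12+W_{\hat x}+\lambda S)-\|y\|_1$. Hence $z^\top Y\le(1+\varepsilon)\rho$ implies

$$W_{\hat x}+\lambda S\le\lambda t+\varepsilon+O(1/h)\le\lambda(t+\delta_0).$$

By Lemma 13(b), this has probability less than $p-\delta_0$, a contradiction. Thus $Z((1+\varepsilon)\rho,p-\delta_0)$ is empty, and solving the $(\varepsilon,\delta_0)$-problem decides Gap-3SAT.

*Size.* We have $n\le h2^{6m/h}+O(mh^8)$. For (i), let $h$ be the largest square not exceeding $m$, and take $\varepsilon$ of order $1/\sqrt h$. Then $n$ and $1/\varepsilon$ are polynomial in $m$.

For (ii), let $h:=\lfloor\delta_0/(2\varepsilon)\rfloor^2\ge\delta_0^2/(16\varepsilon^2)$. For large $m$, we have $n\le2^{7m/h}$, and the construction takes time $2^{O(m/h)}$. Moreover, $n^{c/\varepsilon^2}\le2^{112cm/\delta_0^2}$. With $c:=c_0\delta_0^2/200$ and $\varepsilon$ small, an algorithm as in (ii) would contradict Gap-ETH. □

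The number of factors in Theorem 12 cannot be left unrestricted either.

**Proposition 15.** *Fix $p\in(0,1)$, and let $d$ in Assumption 1 be part of the input. It is NP-hard to distinguish instances with $Z(n,p)\neq\emptyset$ from instances with $\varphi(z,\rho)\le p^{1.1}$ for all $z\ge0$ and $\rho\ge0$.*

*Proof.* It is NP-hard to distinguish graphs with a vertex cover of size at most $\kappa$ from graphs whose covers all have size at least $1.3\kappa$ (Dinur and Safra 2005). Choose a rational $\beta$ with $p\le(1-\beta)^\kappa\le p^{0.9}$. Take a constant scale factor and, for each vertex $u$, a Bernoulli factor $\eta_u$ with mean $\beta$.

Let $A(\eta)x$ list $x_u+x_{u'}$ for all edges $uu'$ and $-\eta_ux_u$ for all vertices $u$. Put

$$M(\eta)=\begin{bmatrix}0&-A(\eta)^\top\\A(\eta)&0\end{bmatrix}.$$

The components of $q^\xi$ are $U_i$ in the first block, $U_r/2-1$ in the edge rows, and $U_r/8$ in the vertex rows.

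If $x$ is the indicator vector of a cover of size at most $\kappa$, then $\varphi((x,0),n)\ge(1-\beta)^\kappa\ge p$. Conversely, if $\varphi((x,y),\rho)>0$, the edge rows show that $\{u\mid x_u\ge1/4\}$ is a cover. The vertex rows require $\eta_u=0$ on this cover. If all covers are large, then $\varphi\le(1-\beta)^{1.3\kappa}\le p^{1.1}$. □

## 7. Case Study: A Cournot Oligopoly

Consider the market of Henrion and Schmidt (2026) with $n$ firms, marginal costs $c_i$, and inverse demand $\theta_0-\theta_1\sum_ix_i$. Its LCP has the data

$$M=\theta_1(I+\mathbf 1\mathbf 1^\top),\qquad q_i=c_i-\theta_0 .$$

Theorems 9 and 12 apply if the cost vector is log-concave with nonconstant components and if this vector, the intercept $\theta_0$, and the slope $\theta_1>0$ are independent. The intercept and the slope may have arbitrary laws. This market also shows that Theorem 9 is sharp in $\varepsilon$.

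**Theorem 16.** *For every $p\in(0,1)$, there are $\delta_0,c>0$ with the following property. For every sufficiently small $\varepsilon$, there are $\lambda,\rho\in(0,1)$ such that, for all large $n$, the market with*

$$c_i=U_i,\qquad\theta_0=1-\lambda S,\qquad\theta_1=1$$

*requires at least $n^{c/\varepsilon^2}$ convex subsets of $Z((1+\varepsilon)\rho,p-\delta_0)$ to cover $Z(\rho,p)$.*

*Proof.* Apply Lemma 13 with $\gamma=1/4$. Put $h:=\lfloor\delta_0/(2\varepsilon)\rfloor^2$, $\lambda:=\ell/\sqrt h$, and $\rho:=\frac12+\lambda t+\frac1h$. For small $\varepsilon$, we have $\lambda,\rho<1$ and $\varepsilon+1/h\le\lambda\delta_0$.

If $x\ge0$ and $\sum_ix_i=1$, then $Y:=q^\xi+Mx$ satisfies

$$Y_i=x_i+U_i+\lambda S\ge0,\qquad x^\top Y=|x|^2+\tfrac12+W_x+\lambda S .$$

By Lemma 13, such an $x$ lies in $Z(\rho,p)$ if $|x|^2=1/h$. It lies outside $Z((1+\varepsilon)\rho,p-\delta_0)$ if $|x|^2\le3/(4h)$.

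Form $h$ disjoint groups of $L:=\lfloor n/h\rfloor$ firms. A *plan* selects one firm from each group and lets it produce $1/h$, while all other firms produce nothing. All $L^h$ plans lie in $Z(\rho,p)$. At most $2^hL^{h/2}$ plans differ from a given one in fewer than $h/2$ groups. A greedy choice therefore gives at least $(L/4)^{h/2}$ plans, any two of which differ in at least $h/2$ groups.

The midpoint of two such plans has $|x|^2\le3/(4h)$. Hence no convex subset of $Z((1+\varepsilon)\rho,p-\delta_0)$ contains two of them. For large $n$, we have $(L/4)^{h/2}\ge n^{h/4}$, and the claim follows with $c:=\delta_0^2/64$. □

In particular, no probability level below one makes the joint model convex for all log-concave laws, even for identical firms and a symmetric positive definite matrix.

## 8. Conclusion

For monotone LCPs with log-concave noise and a fixed number of independent factors, we have determined how far the joint model can be from convex. At every level $p\in(0,1)$ and for a small fixed error in the probability, the worst case needs $n^{\Theta(1/\varepsilon^2)}$ convex pieces. Enumerating them solves the model globally within these tolerances, and Gap-ETH excludes an exponent of smaller order.

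The scheme is a complexity result. Its constants are far too large for direct use, and we do not know the best dependence on $\delta$ and $d$. The lower bounds in Theorems 14 and 16 use a skewed law, so they do not exclude exact convexity or faster methods for Gaussian data.
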